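# Routing Every Pixel Permutation Without Training Data: A Sharp Threshold for PHEW and an Asymptotically Optimal One-Hidden-Layer Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

A mask that is chosen without data has to serve whichever task comes later. We ask how many parameters this takes for an idealized form of the image transformation benchmark of PHEW, in which the $D$ outputs are a permutation of the $D$ inputs. A mask is *universal* if it realizes every permutation by disjoint paths, or equivalently with zero loss at path norm one. The number $L$ of hidden layers is fixed and $D\to\infty$. We first prove that PHEW has a sharp threshold for universality at every depth and every hidden width $\alpha D$ with fixed $\alpha>1$. The best such width is $(1+1/L)D$. We then show that no universal mask, of any width and even with skip connections, is smaller by more than a factor $1+O(\log L/L)$ for large $L$. For one hidden layer we determine the optimum, including its leading constant: $(c_1+o(1))D\sqrt{D\ln D}$ edges, where $c_1\approx1.737$. PHEW's constant is $4$, so in this case it can be improved by a factor $4/c_1\approx2.30$ and no further. With a smaller constant, our lower bound also rules out approximate solutions with signed weights and bounded path norm.

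## 1 Introduction

Pruning at initialization fixes the sparse architecture before training starts. Several methods do so without looking at any data, among them SynFlow (Tanaka et al., 2020), SynFlow-L2 (Gebhart et al., 2021), PHEW (Patil & Dovrolis, 2021) and node-path balancing (Pham et al., 2023). PHEW keeps the union of weight-biased random walks between the inputs and the outputs. Its authors attribute its performance to the width that these walks preserve, in agreement with the experiments of Golubeva et al. (2021).

Theoretical work has examined the expressivity of random masks (Gadhikar et al., 2023), information-theoretic barriers to robust interpolation (Kumar et al., 2024), and infinite-width limits of masks (Pham et al., 2025). These results do not tell us how many parameters could be saved by replacing PHEW with the best possible data-free method.

We answer that question for a family of tasks suggested by the PHEW paper itself. Its Appendix B trains MLPs, with as many outputs as inputs, to rotate and shear images. Apart from interpolation and cropping, a fixed transformation of this kind copies each input pixel to some output pixel. A data-free method does not know where the pixels have to go. We therefore ask for a single mask that can carry out every permutation of the pixels.

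The closest earlier work is in switching theory, where such graphs are called *rearrangeable connectors*. For depth $k=L+1$, Pippenger & Yao (1982) proved that $\Omega(D^{1+1/k})$ edges are necessary and $O(D^{1+1/k}(\log D)^{1/k})$ are sufficient. The upper bound for $k=2$ goes back to de Bruijn et al. (1974). Dolev et al. (1983) and Feldman et al. (1988) studied *generalized* connectors, in which an input may be copied to several outputs. The published lower and upper bounds that we know of differ by a power of $\log D$. Our question needs more than matching orders of growth, because PHEW and the optimum turn out to differ only in the leading constant.

We first locate PHEW's threshold, with its leading constant, at every depth. Next we prove a lower bound for all masks, whose ratio to PHEW's best constant tends to one with the depth. Finally, for one hidden layer, we construct a mask that meets the lower bound. This gives the asymptotic size of the smallest depth-two connectors and generalized connectors. The construction gives different outputs different numbers of connections, even though the task family treats all outputs alike.

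## 2 Background

### 2.1 Masks, paths and the transformation task

A **mask** is a finite directed acyclic graph with $D$ inputs, $D$ outputs and any number of hidden units. Inputs have no incoming edges, and outputs have no outgoing edges. Every input-output path contains at most $L$ hidden units, so skip connections are allowed. The number of edges is $m$.

A **network** on the mask gives each edge a real weight $\theta_e$. Each hidden unit has a bias and a 1-Lipschitz activation, and the outputs are affine. The edge-weight product of an input-output path $p$ is $\pi_p=\prod_{e\in p}\theta_e$. The **path norm** (cf. Neyshabur et al., 2015) is the largest contribution of one output to the SynFlow objective:
$$\|\theta\|=\max_j\sum_{p\text{ ends at }j}|\pi_p| .$$

A **task** is a map $\sigma:[D]\to[D]$. The loss of a network $f$ is
$$\mathcal L_\sigma(f)=\frac1D\sum_{j=1}^D\mathbb E\big(f_j(x)-x_{\sigma(j)}\big)^2,\qquad x\sim\mathcal N(0,I_D).$$
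The zero function has loss one.

A mask **routes** $\sigma$ if we can choose a path from input $\sigma(j)$ to output $j$, for every $j$, so that paths from different inputs share no unit. It is **universal** if it routes every permutation. Appendix A.1 shows that *a mask routes $\sigma$ exactly when some network on it has zero loss and path norm at most one.*

Throughout, $L\ge1$ is fixed, $D\to\infty$, and
$$k=L+1,\qquad d=(D\ln D)^{1/k},\qquad U=Dd .$$
We write "whp" for "with probability tending to one".

### 2.2 PHEW

Consider an MLP with layer sizes $N_0=N_k=D$ and $N_1=\dots=N_L=N=\lceil\alpha D\rceil$. Its initial weights are independent centered Gaussians, with a common variance within each layer.

PHEW samples $W$ walks. Each walk runs forward from an input or backward from an output, with equal probability. Starting units are assigned in round-robin order, and each step selects an edge with probability proportional to its weight magnitude. The mask is the union of the walks.

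## 3 The number of parameters that PHEW needs

The following result is proved in Appendices A.4 to A.6.

**Theorem 1:** *Fix $L\ge1$, $\alpha>1$ and $w>0$, and let*
$$w^*=\Big(\alpha^L\max\Big\{2,\ \frac{\alpha}{\alpha-1}\Big\}\Big)^{1/k}.$$
*The PHEW mask formed by $W=\lfloor wU\rfloor$ walks has $(kw+o(1))U$ edges whp. If $w>w^*$, it is whp universal. If $w<w^*$, it is whp not universal.*

The two terms in the maximum correspond to two kinds of failure. A typical input-output pair is joined by about $\tau\ln D$ paths, where $\tau=w^k/\alpha^L$.

- If $\tau<2$, some pair is joined by no path.
- If $\tau<\alpha/(\alpha-1)$, some permutation forces almost all pixels through too few hidden units.

The main work in the proof is to show that there is no third obstruction.

The proof applies unchanged to unbiased walks, so the bias towards large weights does not move the threshold. This is consistent with the ablations of Patil & Dovrolis (2021), where biased and unbiased walks reach similar accuracy.

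### 3.1 Effect of width on the threshold

The constant $kw^*$ equals $k\alpha(\alpha-1)^{-1/k}$ for $\alpha\le2$, and it is increasing for $\alpha\ge2$. It is therefore minimized at $\alpha=1+1/L$, where its value is
$$C_L=\frac{k^2}{L}\,L^{1/k}.$$
In particular $C_1=4$, at width $2D$. For comparison, the trace-maximizing network in Lemma 1 of Patil & Dovrolis (2021) has $m/(2D)$ hidden units. It cannot route any permutation until $m\ge2D^2$.

**Summary:** On these tasks PHEW needs polynomially fewer parameters than a narrow fully-connected network. Additional width helps up to $(1+1/L)D$ units per layer and hurts beyond that.

## 4 A lower bound for all data-free masks

Let $s_0$ be the unique positive solution of
$$\int_0^1e^{\,s_0-s_0/u}\,du=\frac12,\qquad\text{and put}\qquad\beta=\frac{s_0e^{-s_0}}2 .\tag{1}$$
Numerically, $s_0\approx0.610$ and $\beta\approx0.1657$. With the convention $0^0=1$, define
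$$c_L=\frac1k\,(L-1)^{2-4/k}\Big(\frac4{k\beta}\Big)^{1/k},\qquad\text{so that}\qquad c_1=\sqrt{e^{s_0}/s_0}\approx1.737 .$$
In Appendix A.2 we prove the following.

**Theorem 2:** *For every mask with $m$ edges there is a permutation $\sigma$ with the properties below. Here $\mu=m/(c_LU)+o(1)$, and the $o(1)$ term depends only on $L$ and $D$.*

*(a) At most $\mu D$ of the pairs $(\sigma(j),j)$ can be joined by disjoint paths. In particular, a universal mask has at least $(c_L-o(1))U$ edges.*

*(b) For every $K\ge1$, every network on the mask with $\|\theta\|\le K$ has $\mathcal L_\sigma\ge1-4K\mu$.*

*(c) If $L=1$, every network on the mask with $\|\theta\|\le1$ has $\mathcal L_\sigma\ge(1-\mu)_+^2$.*

The proof samples a small set of hidden units and then selects a permutation that depends on that set. Part (b) allows weights of both signs. For fixed $K$ and $m=o(U)$, it says that on some task no network does noticeably better than the zero function.

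The permutation is chosen after the mask. Thus Theorem 2 concerns one mask that is reused across tasks. It does not bound the chance that a freshly drawn mask suits a single task fixed in advance.

## 5 The graded-block sparsification method

We now describe a mask with one hidden layer that attains $c_1$.

**Blocks:** We divide the outputs into groups of size $g=\Theta(\sqrt{D\ln D})$. Each group receives a private block of about $e^{s_0}g\approx1.84g$ hidden units. Each input has about $\ln D/(2s_0)$ random neighbors in each block. A task can then send an input to only $D^{1/2+o(1)}$ essentially different destinations, instead of $D$.

**Graded outputs:** Within a group, the output of relative rank $u\in(0,1]$ is connected to about a fraction
$$\psi(u)=\frac{s_0}{s_0+\ln(1/u)}$$
of its block. The weakly connected outputs are too few to congest the block, and the others have enough alternatives to avoid them.

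Appendix A.3 gives the details and proves the next result.

**Theorem 3:** *There is a mask with one hidden layer and $(c_1+o(1))D\sqrt{D\ln D}$ edges that routes every map $\sigma:[D]\to[D]$. Hence, for $L=1$, the smallest universal mask has $(c_1+o(1))D\sqrt{D\ln D}$ edges, and so does the smallest mask that routes all maps.*

Keeping a fraction $\mu$ of the blocks keeps a fraction $\mu$ of the edges and serves a fraction $\mu$ of the outputs. So, for $L=1$, Theorem 2(a) is tight up to $o(D)$ at every smaller budget as well.

### 5.1 Comparison with PHEW

For $L\ge2$, the formulas above give
$$\frac{C_L}{c_L}=\frac{k^3}{L(L-1)^2}\Big(\frac{\beta kL(L-1)^4}{4}\Big)^{1/k}=1+O\Big(\frac{\log L}{L}\Big).$$
The table lists rounded values, with sizes in units of $U$.

| $L$ | PHEW, $C_L$ | Lower bound, $c_L$ | Possible improvement factor |
|---|---|---|---|
| 1 | 4 | 1.737 | 2.30 (attained) |
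| 2 | 5.67 | 0.668 | at most 8.5 |
| 5 | 9.42 | 1.33 | at most 7.1 |
| 19 | 24.4 | 9.17 | at most 2.7 |
| 99 | 105.8 | 78.8 | at most 1.35 |

## 6 Conclusion

We measured how far PHEW is from the smallest mask that routes every pixel permutation. With one hidden layer, the asymptotic gap is the factor $4/c_1\approx2.30$. As the depth grows, the gap at PHEW's best width tends to one. These are statements about representation, and we make no claim about training dynamics.

Three questions remain: 1) What is the optimal constant for each $L\ge2$? 2) How does the optimum depend on a growing path norm $K$? For depth-two Boolean circuits, coding is known to beat disjoint paths (Pudlák et al., 1997). 3) What is PHEW's threshold for tasks that copy one pixel to many outputs?

## A Proofs

A *partial matching* is a set of input-output pairs with distinct inputs and distinct outputs. Every partial matching extends to a permutation. For weights $y_v$ on the hidden units, we write $y(p)=\sum_{v\in p}y_v$. Unless stated otherwise, symbols introduced in a subsection are local to it.

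### A.1 Routing and exact solutions

**Lemma 1:** *A mask routes $\sigma$ if and only if some network on it has $\mathcal L_\sigma=0$ and $\|\theta\|\le1$.*

**Proof:** Given the paths, keep one incoming edge of their union at each hidden unit and each output of that union. Give these edges weight one and all other edges weight zero. With identity activations and zero biases, $f_j(x)=x_{\sigma(j)}$ and $\|\theta\|=1$. (With ReLU activations, the same weights are exact on nonnegative inputs.)

Conversely, zero loss and continuity imply $f_j(x)=x_{\sigma(j)}$ everywhere. Changing $x_i$ by one changes $f_j$ by at most $\sum_{p:i\to j}|\pi_p|$. The paths from $\sigma(j)$ therefore use up the entire norm at output $j$. So every path into $j$ with $\pi_p\ne0$ starts at $\sigma(j)$, and at least one such path exists.

Choose one such path for every $j$. Suppose that two of them, from different inputs, share a unit. Splicing them there gives a nonzero path from the wrong input, which is impossible. ∎

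### A.2 The lower bound

Let $E(a)=\int_0^1e^{-a/u}\,du$. Since $aE(a)=a^2\int_0^{1/a}e^{-1/u}\,du$, the derivative of $aE(a)$ is $2E(a)-e^{-a}$. The function $e^aE(a)$ decreases strictly from $1$ to $0$. Hence (1) has a unique solution, and
$$E(a)\le\beta/a\qquad\text{for all }a>0.\tag{2}$$

The next proof counts paths through units of small degree, as in the classical lower bound of Pippenger & Yao (1982). The idea of choosing a random set and then finding requests confined to it also appears in a hashing lower bound of Yeo (2023).

**Lemma 2:** *Every mask has a partial matching $I$ and weights $y_v\ge0$ such that $y(p)\ge1$ for every path $p$ joining a pair of $I$, and*
$$(D-|I|)+\sum_vy_v\le\Big(\frac m{c_LU}+o(1)\Big)D .\tag{3}$$
*If $L=1$, all $y_v$ are $0$ or $1$.*

**Proof:** If $m>c_LU$, take $I=\emptyset$ and $y=0$. Otherwise, delete all hidden units that lie on no input-output path. For a hidden unit $v$, let $a_v$ be its number of edges from inputs, and let $o_v$ be its out-degree. Then $\sum_v(a_v+o_v)\le m$. Call $v$ *heavy* if $a_v+o_v>d\ln D$. There are $O(D/\ln D)$ heavy units.

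Put $\lambda=\frac1k\ln D-5\ln\ln D$. If $L=1$, put $\Delta=\infty$ and $R=1$. If $L\ge2$, put
$$z=\Big(\frac{4\lambda D}{\beta(L-1)^4}\Big)^{1/k}=\Theta(d),\qquad\Delta=(L-1)z,\qquad R=z^{L-1}.$$

**Light paths:** Call an input-output path *light* if it has a first hidden unit, that unit is not heavy, and the out-degrees of its later hidden units sum to less than $\Delta$. Let $C_{ij}$ be the set of first hidden units of light paths from $i$ to $j$, and let $V=\bigcup_{i,j} C_{ij}$. For $v\in V$, let $b_v\ge1$ be the number of outputs reached by light paths whose first hidden unit is $v$.

On a light path with $l\le L-1$ later hidden units, the product of their out-degrees is at most $R$. This is clear for $l=0$. For $l\ge1$ the product is at most $(\Delta/l)^l$, which increases in $l$ for $l\le\Delta/e$. A uniform forward walk from $v$ thus reaches each of the $b_v$ outputs with probability at least $1/(o_vR)$. Hence, for $v\in V$,
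$$b_v\le o_vR,\qquad\text{and so}\qquad a_v,\,b_v=O(d^L\ln D)=O(D^{1-1/k}\ln^2D).\tag{4}$$

Define $\kappa_{ij}=\sum_{v\in C_{ij}}1/b_v$. A unit $v$ belongs to at most $a_vb_v$ of the sets $C_{ij}$, so
$$\sum_{i,j}\kappa_{ij}\le\sum_va_v .\tag{5}$$

**A random set of units:** Let $X=\sqrt{\lambda/(\beta RD)}$, and draw $\xi$ uniformly from $(0,X]$. Given $\xi$, put each $v\in V$ into a set $S$ independently, with probability $e^{-h_v}$, where $h_v=\lambda/(\xi b_v)$. By (2) and (4),
$$\mathbb E|S|=\sum_{v\in V}E\Big(\frac\lambda{Xb_v}\Big)\le\frac{\beta XR}{\lambda}\sum_vo_v=\frac1{DX}\sum_vo_v .\tag{6}$$

Call the pair $(i,j)$ *cheap* if it is not an edge of the mask and $\kappa_{ij}\le\xi$. Since $\Pr(\xi<\kappa_{ij})\le\kappa_{ij}/X$, equation (5) gives
$$\mathbb E\,\#\{\text{cheap pairs}\}\ge D^2-m-\frac1X\sum_va_v .\tag{7}$$
Let $I$ be a largest partial matching among the cheap pairs with $C_{ij}\subseteq S$.

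**Size of the matching:** Condition on $\xi$, and write $h(C)=\sum_{v\in C}h_v$. A cheap pair has $h(C_{ij})\le\lambda$. Give it the random mass
$$w_{ij}=D^{-1}e^{h(C_{ij})}\,\mathbb 1\{C_{ij}\subseteq S\},$$
which has mean $1/D$. All other pairs have mass zero. For two cheap pairs with sets $C$ and $C'$, the covariance of the masses is
$$D^{-2}\big(e^{h(C\cap C')}-1\big)\le D^{-2}e^\lambda\,h(C\cap C').$$

The *load* of an input or output is the total mass of the pairs that contain it. Its mean is at most one. For a fixed input, a unit $v$ lies in at most $b_v$ of the sets $C_{ij}$. For a fixed output, it lies in at most $a_v$ of them. Summing the covariances and using (4), each load has variance at most
$$\frac{\lambda e^\lambda}{D}\max_{v\in V}\max\{a_v,b_v\}=O(\ln^{-2}D).$$
Therefore $\mathbb E(\text{load}-1)_+=O(1/\ln D)$.

By König's theorem, some $|I|$ inputs and outputs together cover all pairs of positive mass. It follows that
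$$\sum_{i,j} w_{ij}\le|I|+\sum(\text{load}-1)_+ ,$$
where the last sum runs over all $2D$ inputs and outputs. We take expectations, first over $S$ and then over $\xi$. Since $m=o(D^2)$, equation (7) gives
$$\mathbb E(D-|I|)\le\frac1{DX}\sum_va_v+o(D).\tag{8}$$

**The weights:** Set $y_v=o_v/\Delta+\mathbb 1\{v\text{ is heavy or }v\in S\}$. A path that joins a pair of $I$ has a first hidden unit. If the path is light, that unit is in $S$. If it is not light, that unit is heavy or the later out-degrees sum to at least $\Delta$. In every case $y(p)\ge1$.

By (6) and (8), the left side of (3) has expectation at most
$$m\Big(\frac1{DX}+\frac1\Delta\Big)+o(D).$$
For $L=1$, the expression in parentheses is $\sqrt{\beta/(\lambda D)}=(1+o(1))/(c_1d)$. For $L\ge2$, it is
$$\frac2{(L-1)^2z}+\frac1{(L-1)z}=\frac k{(L-1)^2z}=\frac{1+o(1)}{c_Ld}.$$
Some outcome is no larger than the expectation, which proves (3). ∎

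To allow signed weights we use a Fourier argument, in the spirit of Bohr's inequality for functions with a spectral gap.

**Lemma 3:** *Let $I$ and $y$ be as in Lemma 2. If a network has continuously differentiable activations and $\|\theta\|\le K$, then for every $x$,*
$$\sum_{(i,j)\in I}\frac{\partial f_j}{\partial x_i}(x)\le2K\sum_vy_v .$$
*For $L=1$, the factor $2$ can be omitted.*

**Proof:** Let $\mathcal P$ be the set of paths that join pairs of $I$. The left side equals $\sum_{p\in\mathcal P}J_p$, where $J_p$ is $\pi_p$ times the activation derivatives along $p$. For a hidden unit $v$ and real $s$, define
$$T_v(s)=\sum_{p\in\mathcal P,\ v\in p}J_p\,e^{\mathrm is\,y(p)} .$$

Splitting each path at $v$ gives $T_v(s)=\sum_{(i,j)\in I}A_iB_j$. Here $A_i$ is a sum over the paths from $i$ to $v$, and $B_j$ is a sum over the paths from $v$ to $j$. Activation derivatives and phases have modulus at most one, so the path norm gives $|B_j|\sum_i|A_i|\le K$ for every $j$. Each input occurs in $I$ at most once. Hence $|T_v(s)|\le\max_j|B_j|\sum_i|A_i|\le K$.

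Let $G(u)=2-|u|$ for $|u|\le1$, and $G(u)=1/|u|$ otherwise. The function $G/2$ is even and continuous, equals one at zero, is convex on $(0,\infty)$, and vanishes at infinity. By Pólya's criterion, every such function is the characteristic function of a real random variable $s$. Since $y(p)\ge1$ on $\mathcal P$,
$$\sum_{p\in\mathcal P}J_p=\sum_{p\in\mathcal P}J_p\,y(p)\,G(y(p))=2\,\mathbb E\sum_vy_vT_v(s)\le2K\sum_vy_v .$$
If $L=1$, then $y(p)=1$ on $\mathcal P$, and the sum equals $\sum_vy_vT_v(0)$. ∎

**Proof of Theorem 2:** Extend $I$ to a permutation $\sigma$, and let $\mu D$ be the right side of (3). At most $\sum_vy_v$ pairs of $I$ can be joined by disjoint paths. There are $D-|I|$ other pairs, which proves (a).

For (b) and (c) we may assume that the activations are smooth. Indeed, mollification preserves the Lipschitz constants and approximates $f$ uniformly. For $(i,j)\in I$, let $\gamma_j=\mathbb E[f_j(x)x_i]$. Gaussian integration by parts gives $\gamma_j=\mathbb E[\partial f_j/\partial x_i]$, and Cauchy–Schwarz gives $\mathbb E(f_j-x_i)^2\ge(1-\gamma_j)^2$. By Lemma 3 and (3),
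$$D\mathcal L_\sigma\ge\sum_{(i,j)\in I}(1-2\gamma_j)\ge|I|-4K\sum_vy_v\ge(1-4K\mu)D .$$
If $L=K=1$, then $\sum_I(1-\gamma_j)\ge|I|-\sum_vy_v\ge(1-\mu)D$. A second application of Cauchy–Schwarz gives (c). ∎

### A.3 The graded-block mask

Fix $0<\varepsilon<1$. Implied constants may depend on $\varepsilon$. Put
$$g=\Big\lceil\sqrt{\tfrac{e^{-s_0}}{s_0}D\ln D}\Big\rceil,\quad M=\Big\lfloor\tfrac12\log_2\ln D\Big\rfloor,\quad q=\Big\lceil\frac{(1+\varepsilon)\ln D}{2s_0M}\Big\rceil,\quad n=M\Big\lceil\frac{(1+\varepsilon)e^{s_0}g}M\Big\rceil .$$
Note that $M\to\infty$ and $2^M\le\sqrt{\ln D}=o(q)$.

A *block* has $g$ outputs and $n$ hidden units, and its hidden units form $M$ equal parts. In every part, each of the $D$ inputs selects $q$ neighbors independently and uniformly, with repetition allowed.

For output $j\in[g]$, let $u_j=\min\{1,j/g+\varepsilon\}$ and $\ell_j=\lceil M\psi(u_j)\rceil$. This output receives a *type* $T_j\subseteq[M]$ of size $\ell_j$, and it is connected to every unit in the parts listed in $T_j$. Among the outputs with $\ell_j=\ell$, all $\ell$-subsets of $[M]$ are assigned in round-robin order. The definitions give
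$$(u_je^{-s_0})^{q\ell_j}\le e^{-qMs_0}\le D^{-(1+\varepsilon)/2}.\tag{9}$$

**Lemma 4:** *Whp, the block routes every map from its outputs to the inputs.*

**Proof:** Given a map $\sigma$, retain one output for each combination $(\sigma(j),T_j)$ that occurs. The other outputs with that combination can share its hidden unit. The *options* of a retained output $j$ are the hidden units adjacent to both $\sigma(j)$ and $j$. It suffices to choose distinct options for the retained outputs.

If this is impossible, Hall's theorem yields $r$ retained outputs, with $1\le r\le g$, whose options all lie in a set $S$ of $r$ hidden units. We show that whp no such $S$ exists for any $\sigma$.

Fix $r$ and $S$. Put $u=r/g$, $\eta=\varepsilon\psi(\varepsilon)$ and $\omega=\min\{1,u/\eta\}$. The density of $S$ in the block is $\bar p=r/n\le ue^{-s_0}/(1+\varepsilon)$. Let $p_j$ be its density in the union of the parts in $T_j$.

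By the AM–GM inequality, the probability that all neighbors of a given input in these parts lie in $S$ is at most $p_j^{q\ell_j}$. Call $j$ *safe* if $p_j\le\omega u_je^{-s_0}$. By (9), for a safe output this probability is at most $\omega^qD^{-(1+\varepsilon)/2}$.

**Many outputs are safe:** We claim that any $r$ outputs include at least $\eta r/2$ safe ones. Note that $u_j\ge\varepsilon$ and $\ell_j\ge M\psi(\varepsilon)$ for all $j$.

If $u\le\eta$, then $p_j\le\bar p/\psi(\varepsilon)\le\omega\varepsilon e^{-s_0}$, and every output is safe.

Suppose that $u>\eta$, so that $\omega=1$ and $\bar p=\Omega(1)$. The density of $S$ in a uniformly random set of $\ell$ parts has mean $\bar p$ and variance at most $1/\ell$. Chebyshev's inequality and the round-robin assignment then show that at most $O(g/M)+2^M=o(g)$ outputs have $p_j>(1+\varepsilon)\bar p$. Any other output is safe unless $u_j<u$, which requires $j<r-\varepsilon g$. Among any $r$ outputs, at least $\min\{r,\varepsilon g\}-o(g)\ge\eta r/2$ are therefore safe.

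**Union bound:** Call an input *trapped* if, for some safe $j$, all its neighbors in the parts of $T_j$ lie in $S$. There are at most $2^M$ types. So inputs are trapped independently, each with probability at most $2^M\omega^qD^{-(1+\varepsilon)/2}$.

An input serves at most $2^M$ retained outputs. A Hall violation at $S$ thus needs at least $r'=\lceil\eta r/2^{M+1}\rceil$ trapped inputs. The probability that this happens for some $S$ of size $r$ is at most
$$\Big(\frac{en}r\Big)^r\Big(\frac{eD}{r'}\,2^M\omega^qD^{-(1+\varepsilon)/2}\Big)^{r'} .$$
We have $n/r=O(1/\omega)$, $r=O(2^Mr')$ and $D/r'=O(2^M\sqrt D/\omega)$. For large $D$, the bound is therefore at most
$$\Big(e^{O(2^M)}\,\omega^{\,q-O(2^M)}\,D^{-\varepsilon/2}\Big)^{r'}\le D^{-\varepsilon r'/3}.$$
Each $r'\ge1$ arises from $O(2^M)$ values of $r$, so the sum over $r$ is $o(1)$. ∎

**Proof of Theorem 3:** Take $\lceil D/g\rceil$ copies of a block that satisfies Lemma 4, all on the same inputs, and discard the surplus outputs. This mask routes every map.

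Since $\psi(u)>t$ exactly when $u>e^{s_0-s_0/t}$, equation (1) gives
$$\int_0^1\psi(u)\,du=\int_0^1\big(1-e^{s_0-s_0/t}\big)\,dt=\frac12 .$$
The average of $\ell_j/M$ is thus at most $\frac12+\varepsilon+o(1)$. The number of edges is at most
$$\Big\lceil\frac Dg\Big\rceil\Big(DqM+gn\big(\tfrac12+\varepsilon+o(1)\big)\Big)=(1+\varepsilon+o(1))\,D\Big(\frac{D\ln D}{2s_0g}+\big(\tfrac12+\varepsilon\big)e^{s_0}g\Big).$$
By the choice of $g$, this equals $((1+\varepsilon)^2+o(1))\,c_1D\sqrt{D\ln D}$. As $\varepsilon$ is arbitrary, the upper bound follows. Theorem 2(a) gives the matching lower bound. ∎

### A.4 PHEW and independent edges

In the remaining subsections, $G(w)$ is the layered graph of Section 2.2 in which each edge between layers $l-1$ and $l$ is present independently, with probability
$$p_l=\frac{wU}{N_{l-1}N_l}=\Theta(d/D).$$
The expected number of paths between a given input and a given output is
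$$t=N^L\prod_{l=1}^kp_l=(\tau+o(1))\ln D,\qquad\tau=w^k/\alpha^L .$$

**Lemma 5:** *For fixed $0<\varepsilon<1$, the PHEW mask with $W=\lfloor wU\rfloor$ walks can be coupled so that whp it contains $G((1-\varepsilon)w)$ and is contained in $G((1+\varepsilon)w)$.*

**Proof:** Let $\xi_e=|\theta_e|/\mathbb E|\theta_e|$. By sub-Gaussian concentration, whp every row average and every column average of the $\xi_e$, in every layer, is $1+o(1)$. Condition on such weights. Condition also on the directions of the walks, of which $(\frac12+o(1))W$ are forward whp.

A forward step into layer $l$ selects a given available edge $e$ with probability $(1+o(1))\xi_e/N_l$. By induction on $l$, each unit of layer $l$ has $(1+o(1))W/(2N_l)$ expected forward visits. The walks are independent and $W/N_l=\Theta(d)$. Chernoff's bound therefore shows that whp all forward visit counts have this size. The same holds for backward visits.

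Generate the walks by giving each unit two infinite lists of independent steps, one for each direction, and reading the next entry at every visit. Form graphs $H^-$ and $H^+$ by reading instead a Poisson number of entries from each list. These numbers are independent of everything else, with mean $(1\pm\varepsilon/3)W/(2N_l)$ for a unit of layer $l$. Whp every visit count lies between its two Poisson numbers, and then the mask lies between $H^-$ and $H^+$.

By Poisson splitting, the edges of $H^\pm$ are independent given the weights. Edge $e$ is read a Poisson number of times, with mean $(1\pm\varepsilon/3+o(1))p_l\xi_e$. We can therefore shrink $H^-$ and enlarge $H^+$ so that their edges are conditionally independent, with probabilities exactly
$$1-\exp\big(-(1\pm2\varepsilon/3)p_l\xi_e\big).$$
On the exceptional weights and directions, we sample graphs with these probabilities separately.

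The $\xi_e$ are independent, with mean one and bounded variance. After averaging over them, the edges of each graph are independent, with probabilities $(1\pm2\varepsilon/3+o(1))p_l$. The claim follows. ∎

The mask has at most $kW$ edges. Since $\varepsilon$ is arbitrary, Lemma 5 gives the edge count in Theorem 1. Universality is preserved when edges are added, so it remains to locate the threshold for $G(w)$.

### A.5 PHEW below the threshold

**Lemma 6:** *If $\tau<\max\{2,\alpha/(\alpha-1)\}$, then whp $G(w)$ is not universal.*

**Proof:** Fix a set $S$ in layer $L$ with $|S|/N\to\zeta<1$. Let $F_l(i)$ be the set of units of layer $l$ that are reachable from input $i$, and let $F(i)=F_L(i)\setminus S$.

Expose the layers in order. A unit of layer $l$ is reached from $i$ with conditional probability at most $p_l|F_{l-1}(i)|$, independently of the other units. By Chernoff's bound and induction, whp all inputs satisfy $|F_l(i)|\le(1+o(1))\prod_{r\le l}Np_r=O(d^l)$ for $l\le L$, as well as
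$$p_k|F(i)|\le\big((1-\zeta)\tau+o(1)\big)\ln D .\tag{10}$$

For $i\ne i'$, a unit is reached from both inputs with conditional probability at most
$$p_l\,|F_{l-1}(i)\cap F_{l-1}(i')|+p_l^2\,|F_{l-1}(i)|\,|F_{l-1}(i')| .$$
For $l\le L$ we have $d^{2l}/D\le d^{l-1}\ln D$. Another induction with Chernoff's bound then gives $|F_l(i)\cap F_l(i')|=O(d^{l-1}\ln D)$ for all $i\ne i'$, whp. Hence
$$p_k|F(i)\cap F(i')|=O(\ln^2D/d)=o(1).\tag{11}$$

Condition on the first $L$ edge layers, satisfying (10) and (11), and expose the outputs one at a time. Call $i$ *separated* from $j$ if there is no edge from $F(i)$ to $j$. In that case every path from $i$ to $j$ meets $S$.

Let $A$ be a set of inputs chosen before $j$ is exposed, and let $Y$ count those that are separated from $j$. By (10), $\mathbb EY\ge|A|D^{-(1-\zeta)\tau-o(1)}$. By (11), $\mathbb EY^2\le\mathbb EY+(1+o(1))(\mathbb EY)^2$. Therefore
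$$\Pr(Y>0)\ge\frac1{1+o(1)+1/\mathbb EY}.\tag{12}$$

**Case $\tau<2$:** Take $S=\emptyset$, and let $A$ consist of all inputs. Then $D\Pr(Y>0)\to\infty$. The outputs are independent, so whp some pair has no path.

**Case $\tau(1-1/\alpha)<1$:** Choose $0<\delta<1/2$ with $\tau(1-(1-2\delta)/\alpha)<1$, and take $|S|=\lfloor(1-2\delta)D\rfloor$. Process the first $\lfloor(1-\delta)D\rfloor$ outputs, matching each to an unused separated input when possible. At least $\delta D$ inputs are always unused, so by (12) every step succeeds with conditional probability $1-o(1)$. Whp more than $|S|$ pairs are matched. All their paths meet $S$, so they cannot be joined disjointly. ∎

### A.6 PHEW above the threshold

We follow the standard plan of finding a well-spread fractional solution and rounding it. Three known results are used.

**Janson's inequality** (see Janson et al., 2000): *Select the elements of a finite set independently, and let $B_a$ be the event that a prescribed subset $R_a$ is fully selected. The probability that no $B_a$ occurs is at most $\exp(-\sum_a\Pr B_a+\sum\Pr(B_a\cap B_b))$, where the second sum is over $a\ne b$ with $R_a\cap R_b\ne\emptyset$.*

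**Integer rounding** (Beck & Fiala, 1981): *Given finitely many reals and a family of index sets, with each index in at most $r$ sets, every real can be replaced by its floor or its ceiling so that the sum over each set changes by at most $r$.*

**Hypergraph matching** (Delcourt & Postle, 2022, Theorem 1.11, with no forbidden configurations): *Let $r\ge2$, and let $T$ be large in terms of $r$. Consider a hypergraph on $A\cup B$ whose edges have at most $r$ vertices, exactly one of which is in $A$. Suppose that the degrees in $A$ are at least $(1+T^{-1/(20r)})T$, the degrees in $B$ are at most $T$, and any two vertices lie in at most $\ln^2T$ edges. Then some set of disjoint edges covers $A$.*

A *link* is a pair of non-output units from different layers. A *resource* is a hidden unit or a link. Every input-output path contains $h=L+\binom{L+1}2$ resources. A set of resources *blocks* a family of paths if each path contains one of them.

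The next lemma uses the random deletion device of Rödl and Ruciński (see Janson et al., 2000) to avoid a union bound over blocking sets.

**Lemma 7:** *Fix $C>0$. Let $I$ be a partial matching with $r\ge1$ pairs, and let $Q$ contain a fraction $\chi$ of the $N^L$ sequences with one unit from each hidden layer. Consider the paths of $G(w)$ that join a pair of $I$ through a sequence in $Q$. The probability that some set of at most $Cr$ links blocks them is at most $D^{-(\chi\tau-o(1))r}$, uniformly in $I$ and $Q$. If $r\le D/\ln^2D$, the same bound holds for sets of at most $Cr$ arbitrary resources.*

**Proof:** Discard each resource of the permitted kind independently, with probability $1/\ln D$. A candidate path *survives* if all its edges are present and none of its resources is discarded. If a blocking set of size at most $Cr$ exists, then with conditional probability at least $(\ln D)^{-Cr}=D^{-o(r)}$ no path survives. So it suffices to bound the probability that no path survives.

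The expected number of survivors is $(1-o(1))\chi rt$. To apply Janson's inequality, fix a candidate $p$ and condition on its survival. We show that the expected number of other survivors sharing an edge or a permitted resource with $p$ is $o(1)$.

Such a path $p'$ shares $s\ge1$ hidden units and $e\ge0$ edges with $p$. There are boundedly many patterns of shared positions. For given endpoints of $p'$, each pattern contributes $O(tD^{-s}(D/d)^e)$.

- If $p'\ne p$ has the same endpoints as $p$, the $s+2$ shared vertices form at least two runs of consecutive positions. Thus $e\le s$, and the contribution is $O(t/d)=o(1)$.
- If $p'$ joins another pair of $I$, then $e\le s-1$. The total over all pairs is $O(rtD^{-1}d^{1-s})$, which is $o(1)$ for $s\ge2$. The case $s=1$ matters only when hidden units may be discarded. Then $r\le D/\ln^2D$, and the total is $O(1/\ln D)$.

Janson's inequality now gives the bound $\exp(-(1-o(1))\chi rt)$. ∎

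**Lemma 8:** *If $\tau>\max\{2,\alpha/(\alpha-1)\}$, then whp $G(w)$ is universal.*

**Proof:** Choose $0<\varepsilon<1/4$ so that
$$\chi_0=1-\frac{1/\alpha+\varepsilon}{1-2\varepsilon}\qquad\text{satisfies}\qquad\chi_0\tau>1 .$$
Let $T$ be a large constant depending on $L$ and $\varepsilon$, and let $C=h\max\{1/\varepsilon,2T\}$. Choose $\eta>0$ with $(1-C\eta)\tau>2$. We first establish two properties that hold whp.

**Property 1:** *For every partial matching with $1\le r\le\eta D$ pairs, more than $Cr$ resources are needed to block all paths that join its pairs.*

There are at most $D^{2r}$ such matchings. For $r\le D/\ln^2D$, apply Lemma 7 with $\chi=1$.

For larger $r$, we also enumerate the hidden units in the blocking set. There are at most $(eLN/(Cr))^{Cr}=D^{o(r)}$ choices. Apply Lemma 7 to the sequences that avoid these units, for which $\chi\ge1-C\eta$.

In both ranges, the failure probability is at most $D^{-cr}$ for a constant $c>0$. The sum over $r$ is $o(1)$.

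**Property 2:** *Take any permutation $\sigma$, any set of at most $CD$ links, and any weights $y_v\ge0$ on the hidden units, with total $Y$. Then all but at most $\eta D$ outputs $j$ have a path $p$ from $\sigma(j)$ that contains none of these links and has $y(p)\le(1-2\varepsilon)Y/D$.*

If $Y=0$, let $Q$ contain all sequences. Otherwise scale the weights so that $Y=D$. Round each weight up to a multiple of $\varepsilon/L$, and then cap it at one. Let $Q$ consist of the sequences whose modified weight is at most $1-2\varepsilon$. They contain no capped unit, so their original weight satisfies the same bound. The mean modified weight of a sequence is at most $1/\alpha+\varepsilon$. Markov's inequality gives $\chi\ge\chi_0$.

Only $e^{O(D)}$ sets $Q$ can arise. With $r=\lceil\eta D\rceil$, there are at most $4^Dr!=D^{(1+o(1))r}$ partial matchings of size $r$. By Lemma 7, with constant $C/\eta$, the property fails with probability at most $D^{(1-\chi_0\tau+o(1))r}=o(1)$.

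Now fix a graph with both properties, and fix any permutation $\sigma$. By Property 1, every input-output pair has a path.

**A fractional routing:** We claim that each $j$ has a probability distribution on the paths from $\sigma(j)$ to $j$, such that the total mass is at most $1-\varepsilon$ on every hidden unit and at most $1/T$ on every link.

By linear programming duality, it suffices to prove the following. Give the resources arbitrary nonnegative weights, with total $Y$ on hidden units and total $Z$ on links. Let $\ell_j$ be the least total resource weight of a path from $\sigma(j)$ to $j$. Then
$$\sum_j\ell_j\le(1-\varepsilon)Y+Z/T .\tag{13}$$

Let $n(x)=\#\{j:\ell_j>x\}$. At most $CD$ links have weight above $Z/(CD)$. Applying Property 2 to these links shows that $n(x)\le\eta D$ whenever
$$x\ge x_0=(1-2\varepsilon)\frac YD+\frac{hZ}{CD}.$$
The paths of the pairs counted by $n(x)$ are blocked by the resources of weight above $x/h$. By Property 1, for $x\ge x_0$ there are at least $Cn(x)$ such resources. Integrating, we obtain
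$$\sum_j\ell_j=\int_0^\infty n(x)\,dx\le Dx_0+\frac{h(Y+Z)}C=\Big(1-2\varepsilon+\frac hC\Big)Y+\frac{2h}CZ .$$
By the choice of $C$, this implies (13).

**Rounding:** Multiply all path masses by $T$. Every path contains a link, so the results lie in $[0,1]$. Apply integer rounding to the sets of paths that contain a given resource and the sets of paths that end at a given output. Each path belongs to $h+1$ of these sets. We obtain a family of paths in which

- each input starts at least $T-h-1$ paths,
- each hidden unit lies on at most $(1-\varepsilon)T+h+1$ paths, and
- each link lies on at most $h+2$ paths.

Regard the non-output units of each path as a hyperedge, with $A$ the inputs and $B$ the hidden units. For large $T$, the hypergraph matching theorem applies with $r=k$ and degree parameter $\lfloor(1-\varepsilon/2)T\rfloor$. The matching that it provides is a set of disjoint paths that routes $\sigma$. ∎

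Since $\tau=w^k/\alpha^L$, Lemmas 5, 6 and 8 together prove Theorem 1. ∎
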